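\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\renewcommand{\Pr}{\mathbf{P}}
\newtheorem{theo}{Theorem}[section]
\newcommand{\Sidak}{{\v{S}}id{\'a}k}
\newcommand{\M}{\mathcal{M}}
\newenvironment{proof}{\noindent{\bf Proof:}}{$\parallel$\medskip}

\begin{document}

\title{Short Proofs of FWER and FDR Control\\
for Two Classes of Multiple Decision Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pe\~na, Habiger and Wu constructed two classes of multiple decision
functions, one strongly controlling the family-wise error rate (FWER) and
the other the false discovery rate (FDR). This paper proves each of their
two theorems in a few lines from the definitions. The FWER proof compares
the random threshold with a constant. The FDR proof compares two outcomes
of a single test, and needs no martingale, ordering of $p$-values,
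auxiliary procedure, or lemma. Both proofs use fewer hypotheses than the
originals. In particular, the individual tests may be conservative.
\end{abstract}

\noindent
{\bf Keywords and Phrases:} crossing time; false discovery rate;
family-wise error rate; multiple decision process; strong control.

\section{Introduction}

Suppose that $M$ null hypotheses are to be tested together, as when many
genes are screened in one experiment, and that the tests differ in power.
It is then natural to give them different sizes. Pe\~na, Habiger and Wu
\cite{PHW10}, building on their paper \cite{PHW11}, let the $m$th size be
a function $A_m(\alpha)$ of a common threshold $\alpha$ chosen from the
data. They showed that one choice of threshold controls the family-wise
error rate (FWER) and another the false discovery rate (FDR). Their first
proof uses an auxiliary process and conditions on its crossing time. Their
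second uses optional sampling for a reverse martingale, as in \cite{STS04}.

How much of this apparatus is needed? General methods
\cite{BR08,DDR17,GS10} already offer shorter routes, once the procedures
are recast to fit them. We show that both the recasting and the general
methods can be bypassed. A test has a known error probability at a
\emph{fixed} size, and for each theorem the definition of the threshold
supplies a fixed size at which to use this fact. The underlying ideas come
from Holm \cite{Holm79} and from the leave-one-out analysis of step-up
procedures \cite{BY01,FZ06,BB11}. Our contribution is a more direct way of
carrying them out, and Section \ref{sec-compare} identifies the steps that
are saved. Statements about \cite{PHW10} refer to the preprint of July 2010.

\section{Mathematical Setting}

Let $(\mathcal{X},\mathcal{F},\mathcal{P})$ be a statistical model, and let
$\M=\{1,\ldots,M\}$ index the hypotheses. Fix any $\Pr\in\mathcal{P}$.
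Write $E$ for its expectation, $\M_0\subseteq\M$ for the set of null
hypotheses true under $\Pr$, and $M_0=|\M_0|$.

Hypothesis $m$ has a \emph{decision process}
$\Delta_m=\{\delta_m(u):u\in[0,1]\}$ of $\{0,1\}$-valued statistics, where
$\delta_m(u)=1$ means rejection, or a \emph{discovery}, at size $u$. The
conditions of \cite{PHW10} on $\mathbf{\Delta}=(\Delta_m:m\in\M)$ are:
\begin{itemize}
\item[(D1)] Almost surely, $\delta_m(0)=0$ and $\delta_m(1)=1$.
\item[(D2)] Almost surely, $u\mapsto\delta_m(u)$ is nondecreasing and
right-continuous.
\item[(D3)] The $\Delta_m$ with $m\in\M_0$ are mutually independent, and
jointly independent of $(\Delta_m:m\notin\M_0)$.
\item[(D4)] $E\,\delta_m(u)=u$ for $m\in\M_0$ and $u\in[0,1]$.
\end{itemize}
In place of (D4) we shall need only
\begin{itemize}
\item[(D4$'$)] $E\,\delta_m(u)\le u$ for $m\in\M_0$ and $u\in[0,1]$.
\end{itemize}
We discard the null set on which (D1) or (D2) fails. Then
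$\delta_m(u)=I\{P_m\le u\}$, where the jump point $P_m$ is the usual
$p$-value. Conditioning on some of the processes therefore amounts to
fixing finitely many real numbers.

Sizes are allotted by nonrandom functions $A_m:[0,1]\to[0,1]$, with sum
$A_\bullet$. The conditions of \cite{PHW10} on $\mathbf{A}=(A_m:m\in\M)$ are:
\begin{itemize}
\item[(A1)] $A_m(0)=0$ and $A_m(1)=1$.
\item[(A2)] Each $A_m$ is continuous and strictly increasing.
\item[(A3)] $\prod_{m\in\M}[1-A_m(\alpha)]\ge1-\alpha$ for $\alpha\in[0,1]$.
\item[(A4)] $M_0A_m(\alpha)\le A_\bullet(\alpha)$ for $m\in\M_0$ and
$\alpha\in[0,1]$.
\end{itemize}
In \cite{PHW10} all these conditions are imposed at every member of
$\mathcal{P}$. We use them only at the chosen $\Pr$, and we allow ties.

\section{Main Theorems and Classes of MDFs}

At threshold $\alpha$, the decision on hypothesis $m$ is
$D_m(\alpha)=\delta_m(A_m(\alpha))$. It is nondecreasing and
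right-continuous in $\alpha$. The number of discoveries, the number of false
discoveries, and the false discovery proportion are
\[
S(\alpha)=\sum_{m\in\M}D_m(\alpha),\qquad
S_0(\alpha)=\sum_{m\in\M_0}D_m(\alpha),\qquad
F(\alpha)=\frac{S_0(\alpha)}{S(\alpha)}.
\]
For $q\in[0,1]$, the two thresholds of \cite{PHW10} are
\begin{align}
\alpha^\dagger&=\inf\Big\{\alpha\in[0,1]:
\prod_{m\in\M}[1-A_m(\alpha)]^{1-\delta_m(A_m(\alpha)-)}<1-q\Big\},
\label{dagger}\\
\alpha^*&=\sup\big\{\alpha\in[0,1]:A_\bullet(\alpha)\le qS(\alpha)\big\}.
\label{star}
\end{align}
Our conventions are $0/0=0$, $0^0=1$, $\delta_m(0-)=0$ and
$\inf\emptyset=1$.

\begin{theo}\label{theo-FWER}
Assume (D1), (D2), (D4$'$), (A1) and (A2), and let the $\Delta_m$ with
$m\in\M_0$ be mutually independent. Then, for every $q\in[0,1]$,
\[
\Pr\{S_0(\alpha^\dagger)\ge1\}\le q.
\]
\end{theo}

\begin{theo}\label{theo-FDR}
Assume (D1)--(D3), (D4$'$), (A1), (A2) and (A4). Then, for every
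$q\in[0,1]$,
\[
E\,F(\alpha^*)\le q.
\]
\end{theo}

Since $\Pr$ is arbitrary, these statements contain Theorems 3.1 and 3.2 of
\cite{PHW10}. As $(\mathbf{\Delta},\mathbf{A})$ ranges over the pairs
meeting the conditions throughout $\mathcal{P}$, the multiple decision
functions (MDFs)
\[
\delta^\dagger=(D_m(\alpha^\dagger):m\in\M)
\qquad\mbox{and}\qquad
\delta^*=(D_m(\alpha^*):m\in\M)
\]
form classes with strong control of the FWER and the FDR, respectively.
Equal size functions give the step-down \Sidak\ procedure and the
Benjamini--Hochberg (BH) procedure \cite{BH95}.

\section{Proofs of the Main Theorems}

Both error rates vanish when $\M_0$ is empty, so assume $M_0\ge1$.

\subsection{Of Theorem \ref{theo-FWER}}\label{sub-FWER}

\begin{proof}
The function $G(\alpha)=\prod_{m\in\M_0}[1-A_m(\alpha)]$ is nonrandom and
continuous, with $G(0)=1$. Let $c$ be the largest point of $[0,1]$ with
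$G(c)\ge1-q$. By independence and (D4$'$),
\begin{equation}\label{product}
\Pr\{S_0(c)=0\}\ge G(c)\ge1-q.
\end{equation}
As $S_0$ is nondecreasing, it suffices to show that $S_0(c)=0$ implies
$\alpha^\dagger\le c$. This is clear if $c=1$. Otherwise, right-continuity
gives $S_0(\alpha)=0$ for all $\alpha>c$ close enough to $c$. For these
$\alpha$, every true null has exponent one in (\ref{dagger}), so the
product there is at most $G(\alpha)<1-q$. Hence $\alpha^\dagger\le c$.
\end{proof}

Independence served only to give the first inequality in (\ref{product}).
Any dependence that preserves this inequality is allowed, and the tests of
the false null hypotheses may depend on the others in any way.

\subsection{Of Theorem \ref{theo-FDR}}\label{sub-FDR}

\begin{proof}
Call $\alpha$ \emph{feasible} if $A_\bullet(\alpha)\le qS(\alpha)$. Since
$0$ is feasible, $A_\bullet$ is continuous and $S$ is nondecreasing, the
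supremum $\alpha^*$ is itself feasible.

Take $m\in\M_0$ and condition on $(\Delta_j:j\ne m)$. By (D3), the law of
$\Delta_m$ is unchanged. Compare two paths of $\Delta_m$ that both make $m$
a discovery of $\delta^*$, and let $a\le a'$ be their values of $\alpha^*$.
Both have $D_m(a')=1$, so both give the same $S(a')$. Thus $a'$ is feasible
for both, which forces $a=a'$.

All paths that make $m$ a discovery therefore share one threshold $a$ and
one count $s=S(a)\ge1$. By (D4$'$), (A4) and feasibility,
\begin{equation}\label{share}
E\left[\frac{D_m(\alpha^*)}{S(\alpha^*)}\,\Big|\,\Delta_j,\ j\ne m\right]
\le\frac{A_m(a)}{s}\le\frac{A_\bullet(a)}{M_0\,s}\le\frac{q}{M_0}.
\end{equation}
If there is no such path, the left side is zero. Take expectations and sum
over $m\in\M_0$.
\end{proof}

The martingale proof needs equality in (D4), and \cite{PHW10} leaves
unsettled whether (D4$'$) is enough for the FDR. The proof above shows that
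it is.

Neither of our proofs uses $A_m(1)=1$ or the strictness in (A2). Both
therefore cover the Bonferroni sizes $A_m(\alpha)=\alpha/M$, which violate
(A1) when $M>1$.

\section{Comparison with Proofs in Terms of $P$-Values}\label{sec-compare}

Earlier methods mostly concern stepwise procedures. To see the connection,
let $t_k$ be the largest $\alpha\in[0,1]$ with $A_\bullet(\alpha)\le qk$.
If $S(t_k)\ge k$, then $t_k$ is feasible. Conversely, a feasible $\alpha$
with $S(\alpha)=k$ satisfies $\alpha\le t_k$, so that $S(t_k)\ge k$. Hence
\begin{equation}\label{stepup}
\alpha^*=\max\{t_k:\ 0\le k\le M,\ S(t_k)\ge k\},
\end{equation}
and $\delta^*$ is a step-up procedure. This formula also confirms that
$\alpha^*$ is measurable. So is $\alpha^\dagger$: the product in
(\ref{dagger}) is left-continuous and starts at one, so the infimum may be
taken over the rationals.

Apart from the martingale proof, the shortest routes to Theorem
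\ref{theo-FDR} that we know are the following.
\begin{itemize}
\item \emph{Leave-one-out.} One passes to the form (\ref{stepup}), defines
a second procedure with $P_m$ deleted or set to zero, relates the two
procedures, and averages over the number of discoveries of the second. See
\cite{FZ06}, the second proof of Theorem 1 in \cite{Wang22}, and, for
unequal null distributions, Theorem 3.1 of \cite{DDR17}.
\item \emph{Self-consistency.} One checks that each false discovery has
$P_m\le qS(\alpha^*)/M_0$ and that $S(\alpha^*)$ is nonincreasing in $P_m$.
One then proves and applies an inequality for
$E[I\{U\le cg(U)\}/g(U)]$, where $U$ is a null $p$-value and $g$ is
nonincreasing. See Lemma 3.2(i) and Propositions 2.7 and 3.3 of \cite{BR08}.
\end{itemize}
Section \ref{sub-FDR} shares with both routes the splitting of the FDR over
the true nulls. It dispenses with the critical values and the second
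procedure of the first route, and with the monotonicity check and the lemma
of the second. What replaces them is the three-sentence comparison of two
paths, after which the denominator is a constant.

The constancy of the count is known. Benjamini and Bogomolov call a
selection rule with this property \emph{simple}, and they verify it for
stepwise procedures through the ordered $p$-values
\cite[Appendix C]{BB11}. Here it follows at once from the maximality of
$\alpha^*$. We thus claim a more economical proof and no new principle. For
the BH procedure itself, which is already in step-up form, the saving over
the two routes above is modest.

For the FWER, comparison with a single-step procedure that knows $\M_0$ is
the idea of \cite{Holm79}. Its general form is the sequential rejection
principle, which is applied to the step-down \Sidak\ procedure in
\cite[Section 5.1]{GS10}. That route requires writing $\delta^\dagger$ as a
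sequence of rejection steps and arguing by induction over the steps.
Section \ref{sub-FWER} needs neither. Relative to \cite{PHW10}, the
constant $c$ replaces the auxiliary process, its random crossing time, and
the conditioning on that time.

\section{Towards Wider Classes of MDFs}

A search for powerful MDFs benefits from a large supply of size functions,
so it is of interest to relax (A4). If $A_m\le w_mA_\bullet$ for constants
$w_m$, then (\ref{share}) holds with $w_m$ in place of $1/M_0$, and
\[
E\,F(\alpha^*)\le q\sum_{m\in\M_0}w_m.
\]
This is a version of the first bound in \cite[Theorem 3.1]{DDR17}. Taking
$A_m(\alpha)=w_m\alpha$, with nonnegative weights summing to one, recovers
FDR control for the weighted BH procedure \cite{GRW06}.

Some restriction is necessary. The last part of the proof in \cite{PHW10}
goes beyond the stated theorem and argues that (A4) may be omitted when all
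null hypotheses are true. It passes from a comparison of probabilities at
each fixed $\alpha$ to a comparison for the union over $\alpha$. The
following example shows that this additional claim is false. Roquain and
van de Wiel \cite[Appendix C]{RW09} gave an earlier example of this kind
for multi-weighted step-up procedures.

Let $M=M_0=2$, let $P_1,P_2$ be independent and uniform, and let $0<q<4/5$.
Along the polygonal line through
\[
(0,0),\qquad(3q/4,\ q/4),\qquad(5q/4,\ 3q/4),\qquad(1,1),
\]
both coordinates $x$ and $y$ increase strictly. Parametrize the line by
$\alpha=1-(1-x)(1-y)$ and put $(A_1(\alpha),A_2(\alpha))=(x,y)$. Then
(D1)--(D4) and (A1)--(A3) hold, and the two inner vertices correspond to
$t_1$ and $t_2$. By (\ref{stepup}),
\begin{align*}
E\,F(\alpha^*)&=\Pr\{S(t_1)\ge1\}+\Pr\{S(t_1)=0,\ S(t_2)=2\}\\
&=\Big(q-\frac{3q^2}{16}\Big)+\Big(\frac q2\Big)^2
=q+\frac{q^2}{16}>q.
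\end{align*}
The theorem as stated in \cite{PHW10} is unaffected, since it assumes (A4)
at every $\Pr$. Under that assumption, Section \ref{sub-FDR} covers
$\M_0=\M$ along with all other cases. Modified procedures that control the
FDR for general size functions can be found in \cite{RW09,DDR17}.

\end{document}
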